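# Optimal Convex Asymmetric Losses for Learning with Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust losses protect a classifier from wrong labels, but they tend to underfit when the number of classes $K$ is large. The Asymmetric Mean Square Error (AMSE) relaxes the symmetric Mean Absolute Error (MAE), and it tolerates noise whenever the clean label leads every other label by a margin above $1/a$. We determine how much further a loss with this tolerance can go, among continuous losses that are convex in the predicted probabilities, invariant under relabeling, and scaled to unit range.

We prove two sharp limits. First, for $a\ge4$ and $K\ge4\sqrt a+16$, the largest possible departure from MAE is $1/\sqrt a+O(1/a+1/K)$, while that of AMSE is below $1/(2a)$. This follows from a necessary and sufficient condition on how a loss can depend on the confidence in the label. Second, consider gradient flow on free logits started at zero, under noise of margin at least $\Gamma\ge2/a$. The best worst-case time to give the clean label probability $1/2$ is $(1+o(1))\,a\ln^2(K/a)/\Gamma$ as $K/a\to\infty$. At the same scale, AMSE and the Joint Asymmetric Loss need time $\Omega(K/\Gamma)$. We give an explicit loss attaining each limit.

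## 1. Introduction

Large training sets usually contain wrong labels, and a deep network trained with cross entropy will fit them. Changing the loss function is one of the simplest remedies. Symmetric losses such as MAE are provably noise-tolerant [2], but they learn slowly, especially with many classes [3, 8].

Zhou et al. [6] replaced symmetry with a weaker asymmetric condition. Recently, Wang et al. [1] proposed AMSE, a convex asymmetric loss that is *passive*: it also acts on the classes other than the label. They found the exact noise range it tolerates and added it to a normalized loss to form the Joint Asymmetric Loss (JAL). Their theorem settles the tolerance of one family of losses. It leaves open whether another loss with the same tolerance could fit much better.

In this paper, we answer this question for convex losses that are invariant under relabeling and have unit range. Substantial improvements are possible, but none of them comes from adding a label-independent passive term to an active loss. In our constructions, the passive term rescales the active term. Our contributions are as follows.

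- We give a necessary and sufficient condition for a dependence on confidence to be realized by a noise-tolerant convex loss. For $a\ge4$ and $K\ge4\sqrt a+16$, the largest departure from MAE lies between $1/\sqrt a-1/K$ and $\lceil\sqrt a\rceil/a$.
- For gradient flow on free logits and noise margin at least $\Gamma\ge2/a$, we find the optimal fitting time, including its leading constant, as $K/a\to\infty$. It is $a\ln^2(K/a)/\Gamma$, and a smooth closed-form loss attains it.
- For $a\ge2$ and $K\ge15$, we show that every additive loss in the class stays within $2/(a-1)$ of MAE and needs time at least $K/(10\Gamma)$. The time bound also holds for JAL.

## 2. Related Work

Ghosh et al. [2] proved noise tolerance for symmetric multiclass losses. Generalized and Symmetric Cross Entropy [3, 4] move from MAE toward cross entropy and give up exact tolerance. Our logarithmic loss keeps their idea of supplementing MAE with a logarithm. The Active Passive Loss [5] and Active Negative Loss [7] add two symmetric losses. More recent constructions use symmetrization [10] or univariate base functions [9].

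The closest results are the conditions of Zhou et al. [6] for active losses and Theorem 4.1 of Wang et al. [1] for AMSE. These test whether a given loss is asymmetric. To our knowledge, the extremal questions studied here have not been addressed.

Ou and Zhang [8] traced underfitting with many classes to small gradients at initialization, and repaired it empirically by shifting or scaling sample weights. Mei et al. [11, 12] studied slow softmax dynamics for policy gradient, whose bandit objective is the MAE risk. We adapt their observation that the best class keeps the largest probability after a uniform start. We also use the perspective of a concave function [14] and the norm entropy $1-\|f\|_2$, whose margin property was studied by Blondel et al. [13].

## 3. Preliminary

**Problem Definition.** Let $\mathcal P$ be the probability simplex on $K\ge2$ classes, with vertices $e_k$ and center $u$. Put $N=K-1$. A loss $L:\mathcal P\times[K]\to\mathbb R$ is *regular* if it is continuous and convex in the prediction $f$, invariant under permutations of the classes, and satisfies $L(e_j,y)=\mathbb I(j\ne y)$. The last requirement fixes its scale and offset. A loss is *smooth* if it is $C^1$ in the interior of $\mathcal P$.

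**Label Noise Model.** At a fixed input, let $w\in\mathcal P$ be the distribution of the observed label and let $m$ be the clean label. The *margin* of $w$ is $w_m-\max_{k\ne m}w_k$. Symmetric noise of margin $\Gamma$ is $w=\Gamma e_m+(1-\Gamma)u$. General $w$ covers class-conditional and instance-dependent noise. The noisy risk is
$$R_w(f)=\sum_k w_kL(f,k).$$

**Gain and Fitting Time.** At our scale, MAE is $1-f_y$. The *gain* of $L$ over MAE is
$$D(f,y)=1-f_y-L(f,y),\qquad \Delta(L)=\max_f D(f,y).$$
For a regular loss, $D$ is concave and vanishes at the vertices, so $D\ge0$. Its average $\bar D(f)=\frac1K\sum_kD(f,k)$ is concave and invariant, and hence largest at $u$.

A symmetric regular loss has $\bar D=0$, so it is MAE. Thus $\Delta$ measures how much of the freedom offered by asymmetry a loss uses. The gain also describes a choice that a limited model may face. Predicting every label with confidence $p$ and gain $D$ costs the same as fitting a fraction $p+D$ perfectly and being confidently wrong on the rest.

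For a smooth loss, we also consider gradient flow on free logits:
$$\dot z=-\nabla_zR_w(f),\qquad f=\operatorname{softmax}(z),\qquad z(0)=0. \tag{1}$$
The *fitting time* $T_L(\Gamma)$ is the supremum, over all $w$ of margin at least $\Gamma$, of the first time at which $f_m=1/2$. Our lower bounds hold for every solution of (1).

Some restriction such as convexity is needed to make this quantity meaningful. Replacing $z$ by $\beta z$ inside a loss preserves its range and its tolerance, and divides the fitting time by $\beta^2$.

## 4. Methodology

We first define the class of losses with the tolerance of AMSE and bound its additive members. We then determine the optimal gain and the optimal fitting time over the whole class.

### 4.1. Convex Asymmetric Losses

Following [6], $L$ is *asymmetric on* $w$ if $e_m$ is the unique minimizer of $R_w$.

**Definition 4.1.** For $a>1$, let $\mathcal L_{K,a}$ be the set of regular losses that are asymmetric on every $w$ of margin greater than $1/a$.

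After an affine rescaling, the loss $\frac1K\|ae_y-f\|_2^2$ of [1] becomes
$$L_{\rm AMSE}(f,y)=1-f_y-\frac{1-\|f\|_2^2}{2a}.$$
By Theorem 4.1 of [1], it is asymmetric on $w$ if and only if
$$(a-1)w_m\ge a\max_{k\ne m}w_k+1-w_m.$$
This says that the margin is at least $1/a$. Hence $L_{\rm AMSE}\in\mathcal L_{K,a}$, with $\Delta(L_{\rm AMSE})=(1-1/K)/(2a)$.

At the same scale, JAL is $\theta L_{\rm norm}+(1-\theta)L_{\rm AMSE}$ for some $\theta\in[0,1]$. Here $L_{\rm norm}$ is normalized cross entropy or normalized focal loss [5], which is nonnegative and sums to one over the labels.

For any regular loss,
$$R_w(f)-R_w(e_m)=\sum_k(w_m-w_k)f_k-\sum_kw_kD(f,k). \tag{2}$$
For $s=0,\dots,N$, let $w^{(s)}$ put weight $\frac{a+s}{a(s+1)}$ on $m$, weight $\frac{a-1}{a(s+1)}$ on each of $s$ other labels, and zero elsewhere.

**Lemma 4.2.** *A regular loss belongs to $\mathcal L_{K,a}$ if and only if $e_m$ minimizes $R_{w^{(s)}}$ for $s=0,\dots,N$. In that case, for all $f$ and $m$,*
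$$0\le\bar D(f)\le\frac{L(f,m)}{a-1}\le\frac{1-f_m}{a-1}. \tag{3}$$

*Proof.* For necessity, apply the definition to $(1-\epsilon)w^{(s)}+\epsilon e_m$ and let $\epsilon\to0$.

Conversely, suppose $w$ has margin at least $1/a$. Then $w-e_m/a$ is nonnegative and has a largest entry at $m$. Decomposing it into its upper level sets writes $w$ as a convex combination of vectors of the form $w^{(s)}$. So $e_m$ minimizes $R_w$.

Equation (2) with $w^{(N)}$ gives $(a-1)\bar D(f)+D(f,m)\le1-f_m$, which yields (3). If $L(f,m)=0$, then $\bar D(f)=0$, so $D(f,m)=0$ and $f=e_m$. Thus $e_m$ uniquely minimizes $L(\cdot,m)$.

Finally, any $w$ of margin greater than $1/a$ equals $(1-\epsilon)w'+\epsilon e_m$ for some $\epsilon>0$ and some $w'$ of margin at least $1/a$. Uniqueness follows. ∎

**Gradient Scale.** No smooth loss in the class can gain speed through very large gradients. Let $r=-\nabla_fL(f,y)$ and $\bar r=\langle f,r\rangle$. Convexity and $0\le L\le1$ give $r_j-\bar r\ge-1$. The components $f_j(r_j-\bar r)$ of the negative logit gradient sum to zero, so their $\ell_1$ norm is at most $2$. For AMSE, this norm approaches $1/2$ at $(e_y+e_j)/2$.

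### 4.2. Limits of Additive Losses

Call a loss *additive* if $L(f,y)=A(f_y)+P(f)$ for some functions $A$ and $P$. This includes every active loss and every coordinatewise loss $\sum_k\ell(f_k,(e_y)_k)$ of the form considered in [1].

Let
$$E_L(p)=\sup\{L(u,y)-L(f,y):f_y\le p\}$$
be the decrease in loss available before the confidence exceeds $p$. A standard energy estimate converts it into a time bound.

**Lemma 4.3.** *Let $L$ be smooth and invariant under relabeling, and suppose $\sum_kL(f,k)$ is smallest at $u$. For $1/K<p\le1/2$ and $0<\Gamma\le1$,*
$$T_L(\Gamma)\ge\frac{\ln^2(Kp)}{\Gamma E_L(p)}.$$

*Proof.* Take symmetric noise of margin $\Gamma$. Let $t_1$ be the first time at which $f_m=p$. If there is no such time, the claim is trivial.

The uniform part of the risk cannot fall below its initial value. Therefore
$$\int_0^{t_1}\|\dot z\|_2^2\,dt=R_w(u)-R_w(f(t_1))\le\Gamma E_L(p).$$
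At time $t_1$, Jensen's inequality gives $\ln(Kp)\le z_m-\frac1K\sum_kz_k\le\|z\|_2$. By Cauchy–Schwarz, $\ln^2(Kp)\le t_1\Gamma E_L(p)$. ∎

**Theorem 4.4.** *Let $L\in\mathcal L_{K,a}$ be additive.*

1. *If $K\ge4$, then $\Delta(L)\le2/(a-1)$.*
2. *If $L$ is smooth, $a\ge2$ and $K\ge15$, then $T_L(\Gamma)\ge K/(10\Gamma)$ for $0<\Gamma\le1$. The same bound holds for JAL with any $\theta\in[0,1]$.*

*Proof.* Put $\delta(p)=A(0)-A(p)-p$, so that
$$D(f,y)-D(f,k)=\delta(f_y)-\delta(f_k).$$

Consider $f=(1-p)e_m+pe_j$. Equation (2), with $w^{(1)}$ supported on $\{m,j\}$, gives $0\le D(f,j)\le2p/(a-1)$. The $K-2$ labels $k\notin\{m,j\}$ have equal gains, so (3) gives
$$0\le D(f,k)\le\frac K{K-2}\cdot\frac p{a-1}\le\frac{2p}{a-1}.$$
Since $\delta(p)=D(f,j)-D(f,k)$, we obtain $|\delta(p)|\le2p/(a-1)$. Hence, for every $f\in\mathcal P$,
$$D(f,y)-\bar D(f)=\frac1K\sum_{k\ne y}\big(\delta(f_y)-\delta(f_k)\big)\le\frac2{a-1}\Big(f_y+\frac{1-f_y}K\Big). \tag{4}$$
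Adding (3) with $m=y$ proves the first claim.

Now let $p\ge1/K$ and $f_y\le p$. Using $\bar D(f)\le\bar D(u)$ and (4),
$$L(u,y)-L(f,y)=f_y-\frac1K+D(f,y)-\bar D(u)\le p+\frac{4p}{a-1}\le5p.$$
Thus $E_L(p)\le5p$. The same is true of JAL, because $L_{\rm norm}$ equals $1/K\le p$ at $u$ and is nonnegative. Its label sum is constant, so Lemma 4.3 applies to JAL too. Taking $p=e^2/K$ gives
$$T_L(\Gamma)\ge\frac{4K}{5e^2\Gamma}\ge\frac K{10\Gamma}.\qquad∎$$

### 4.3. Optimal Gain

Let $f^{(p)}$ put mass $p$ on $y$ and $(1-p)/N$ on every other class. Averaging over the permutations that fix $y$ shows that
$$D(f,y)\le D(f^{(f_y)},y). \tag{5}$$
So $f^{(p)}$ has the smallest loss among predictions of confidence $p$.

Extend $D(\cdot,y)$ to the nonnegative orthant by homogeneity of degree one. The *profile* of $L$ is
$$h(x)=D\big(\mathbf 1+(x-1)e_y,\,y\big),\qquad x\ge1.$$
Equivalently, $D(f^{(p)},y)=h(x)/(x+N)$ when $p=x/(x+N)$.

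Call a function $h$ on $[1,\infty)$ *admissible* if it is nonnegative, concave and nondecreasing, and $h(x)/x$ is nonincreasing with limit zero. For such $h$, define
$$L_h(f,y)=1-f_y-c\,h(f_y/c),\qquad c=\min_kf_k,$$
where the last term is zero when $c=0$.

**Theorem 4.5.** *Let $w$ have positive margin. A function $h$ is the profile of a regular loss for which $e_m$ minimizes $R_w$ if and only if $h$ is admissible and*
$$\Phi_h(w):=\sum_{k=1}^K\ \sup_{x\ge1}\big[w_kh(x)-(w_m-w_k)x\big]\le0. \tag{6}$$
*The single loss $L_h$ works for all $w$ satisfying (6). It is asymmetric on $w$ when (6) is strict.*

*Proof.* Suppose such a loss exists. The extended gain is concave and homogeneous, hence superadditive. Since it is nonnegative, it is nondecreasing in every coordinate. Thus $h$ is nonnegative, concave and nondecreasing. Also,
$$h(x)/x=D\big(e_y+(\mathbf 1-e_y)/x,\,y\big)$$
is nonincreasing and tends to $D(e_y,y)=0$. So $h$ is admissible.

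For any $\mathbf x\in[1,\infty)^K$, monotonicity gives $D(\mathbf x,k)\ge h(x_k)$. By (2) and homogeneity,
$$\sum_kw_kh(x_k)\le\sum_k(w_m-w_k)x_k.$$
The coordinates can be chosen independently, so (6) follows.

Conversely, let $h$ be admissible, and extend it to $[0,1]$ by $h(x)=xh(1)$. The extension is concave, because the right derivative at $1$ is at most $h(1)$. Its perspective $c\,h(p/c)$ is jointly concave in $(p,c)$ and nondecreasing in $c$. It tends to zero as $c\to0$, uniformly for $p\le1$.

Since $\min_kf_k$ is concave and vanishes at the vertices, $L_h$ is regular. Its profile is $h$. When $c>0$, substituting $x_k=f_k/c$ shows that (2) is at least $-c\,\Phi_h(w)$. When $c=0$, it equals $\sum_k(w_m-w_k)f_k$, which is positive unless $f=e_m$. ∎

Combining Theorem 4.5 with Lemma 4.2, the profiles of $\mathcal L_{K,a}$ are exactly the bounded admissible functions satisfying
$$s\big[(a-1)h(x)-(s+1)x\big]\le(a+s)\big(N-s-\sup h\big) \tag{7}$$
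for all $x\ge1$ and $s=0,\dots,N$. We can now optimize over the whole class.

**Ramp Asymmetric Loss (RAL):**
$$L_{\rm RAL}(f,y)=1-f_y-H\min\Big\{\frac{f_y}{x_0},\ \min_kf_k\Big\}.$$
This is $L_h$ for the ramp $h(x)=H\min\{x/x_0,1\}$, where $H\ge0$ and $x_0\ge1$.

**Theorem 4.6.** *For $K\ge2$, $a>1$ and $x_0\ge1$, the largest value of $h(x_0)$ over $\mathcal L_{K,a}$ is*
$$\min\left\{\frac K{1+\frac aN+\frac{a-1}{x_0}},\ \ \min_{s\in\{0,\dots,N\}}\Big[\frac{sx_0}a+\frac{(a+s)(N-s)}{a(s+1)}\Big]\right\}, \tag{8}$$
*and RAL attains it. If $a\ge4$ and $K\ge4\sqrt a+16$, then*
$$\frac1{\sqrt a}-\frac1K\le\sup_{L\in\mathcal L_{K,a}}\Delta(L)\le\frac{\lceil\sqrt a\rceil}a.$$

*Proof.* An admissible $h$ with $h(x_0)=H$ dominates the corresponding ramp, and $\Phi_h$ is monotone in $h$. It therefore suffices to find the largest feasible ramp. For a ramp, (7) need only be checked at $x=x_0$ and $x=1$, where it reads
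$$a(s+1)H\le s(s+1)x_0+(a+s)(N-s), \tag{9}$$
$$s(a-1)(1+H/x_0)\le(a+s)(N-H). \tag{10}$$
Since $s/(a+s)$ increases with $s$, the strongest instance of (10) is $s=N$. Solving for $H$ gives (8).

For the upper bound on $\Delta$, divide (8) by $x_0+N$. For $p\ge1/K$ and every integer $0\le s\le N$, this gives
$$D(f^{(p)},y)\le\frac sa\,p+\frac{a+s}{a(s+1)}(1-p). \tag{11}$$
With $s=\lceil\sqrt a\rceil$, both coefficients are at most $s/a$.

For $p<1/K$, use the fact that $D(f^{(p)},y)/(1-p)$ is nondecreasing, by concavity. Then $D(f^{(p)},y)\le h(1)/N\le1/a$, where the last step is (8) with $s=N$. Together with (5), this proves the upper bound.

For the lower bound, put $b=\sqrt a$ and choose
$$H=\frac{2K}{b+1}-1,\qquad M=N-H=K\,\frac{b-1}{b+1},\qquad x_0=M+1. \tag{12}$$
Condition (9) holds for $s=0$ because $M>0$. For $s\ge1$, it is equivalent to
$$(a-1)(H+1)\le M(s+2+a/s).$$
The left side equals $2M(b+1)$, so this follows from $s+a/s\ge2b$.

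Since $1+H/x_0=K/(M+1)$, condition (10) at $s=N$ follows from $(a-1)K^2\le(a+N)M^2$. That inequality is equivalent to
$$a+N\ge\frac{(b+1)^3}{b-1}=a+4b+7+\frac8{b-1},$$
which our assumptions ensure. The resulting gain is
$$\frac H{x_0+N}=\frac1b-\frac{b+1}{2Kb}\ge\frac1b-\frac1K.\qquad∎$$

**Where the Gain Comes From.** For $K\ge3$, RAL equals MAE when only two classes compete. It rewards confidence in the label more strongly when the remaining probability is spread out. An additive loss cannot separate these two situations, since its dependence on the label is already determined on the edges of the simplex.

### 4.4. Optimal Fitting Time

Lemma 4.3 suggests spreading the available decrease evenly over the logarithm of the confidence. For $K>a$, put
$$\Theta=\ln\frac Ka,\qquad \psi(v)=\frac1\Theta\ln\frac{1+Kv}{1+av},\qquad \tau=1-\|f\|_2.$$

**Logarithmic Asymmetric Loss (LAL):**
$$L_{\rm LAL}(f,y)=1-f_y-\frac\tau a\,\psi\Big(\frac{f_y}\tau\Big)=1-f_y-\frac\tau{a\Theta}\ln\frac{\tau+Kf_y}{\tau+af_y}.$$
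The last term is zero at the vertices.

**Theorem 4.7.** *Let $a\ge2$, $K\ge3a$ and $0<\Gamma\le1$.*

1. *Every smooth $L\in\mathcal L_{K,a}$ satisfies*
$$T_L(\Gamma)\ge\frac a\Gamma\Big(\frac{\Theta-2\ln\Theta}{1+1/\Theta}\Big)^2.$$
2. *LAL is smooth, regular, and asymmetric on every $w$ of margin at least $1/a$. For every such $w$, the probability $f_m$ increases to $1$ along (1). If $\Gamma\ge1/a$, then $T_{\rm LAL}(\Gamma)=O(a\Theta(\Theta+a)/\Gamma)$.*
3. *As $K/a\to\infty$, uniformly in $a\ge2$ and $\Gamma\in[2/a,1]$, both $T_{\rm LAL}(\Gamma)$ and the infimum of $T_L(\Gamma)$ over smooth $L\in\mathcal L_{K,a}$ equal*
$$(1+o(1))\,\frac{a\ln^2(K/a)}\Gamma.$$

*Proof.* **Lower bound.** The function $p\mapsto L(f^{(p)},y)$ is convex, nonnegative and zero at $1$, so it is nonincreasing. By (5), $L(u,y)\le1$ and (11), for $p\ge1/K$,
$$E_L(p)\le p+D(f^{(p)},y)\le\Big(1+\frac sa\Big)\Big(p+\frac1{s+1}\Big).$$
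Take $p=1/(a\Theta^2)\in(1/K,1/2]$ and $s=\lfloor a\Theta\rfloor\le N$. Then $E_L(p)\le(1+1/\Theta)^2/a$ and $\ln(Kp)=\Theta-2\ln\Theta$. Lemma 4.3 proves the first claim.

**Tolerance.** The derivative
$$\psi'(v)=\frac{K-a}{\Theta(1+Kv)(1+av)}$$
is positive and decreasing, and $\psi$ increases from $0$ to $1$. Its perspective $\tau\psi(p/\tau)$ is therefore concave in $(p,\tau)$, nondecreasing in $\tau$, and between $0$ and $\tau$. Since $\tau$ is concave in $f$ and vanishes exactly at the vertices, LAL is regular and smooth.

If $w$ has margin at least $1/a$, then (2) is at least
$$\frac{1-f_m-\tau}a=\frac{\|f\|_2-f_m}a.$$
This is positive for $f\ne e_m$.

**A differential inequality.** Put $\chi(v)=v\psi'(v)$. Concavity gives $\chi\le\psi$. The inequality $\ln x\ge1-1/x$ gives
$$1-\psi(v)=\frac1\Theta\ln\frac{K(1+av)}{a(1+Kv)}\ge\frac{K-a}{\Theta K(1+av)}\ge\chi(v). \tag{13}$$

Fix $w$ of margin at least $\Gamma\ge1/a$, and write $v_j=f_j/\tau$. The partial derivatives of $-R_w$ are
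$$r_j=w_j+\frac{w_j\psi'(v_j)}a-\frac Ba\,\frac{f_j}{\|f\|_2},\qquad B=\sum_kw_k\big(\psi(v_k)-\chi(v_k)\big)\ge0.$$
The flow is $\dot z_j=f_j(r_j-\langle f,r\rangle)$. This vector field is infinitely differentiable and bounded, so it has a unique global solution.

Whenever $z_j=z_m$ with $j\ne m$, we have $r_m>r_j$ and hence $\dot z_m>\dot z_j$. Thus $p:=f_m$ remains the largest probability, and $\sigma:=p-\|f\|_2^2\ge0$.

Define $\pi_j=f_j(f_j+\sigma)\ge0$, so that $\sum_j\pi_j=p$. Direct differentiation gives
$$\frac{\dot p}p=\dot z_m-\sum_jf_j\dot z_j=\sum_{j\ne m}\pi_j(r_m-r_j).$$
The total weight in the last sum is
$$\Pi=\sum_{j\ne m}\pi_j=p\big(1-2p+\|f\|_2^2\big)\ge p(1-p)^2.$$
For each $j\ne m$,
$$r_m-r_j\ge\Gamma+\frac1a\big[w_m\psi'(v_m)-w_j\psi'(v_j)-B\big].$$

Since $f_j\le\min\{p,1-p\}$, we have
$$f_j+\sigma\le f_j(1-f_j)+p(1-p)\le2p(1-p).$$
Together with $\tau\le1-p$, this yields
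$$\pi_j\psi'(v_j)=\tau(f_j+\sigma)\chi(v_j)\le2\Pi\,\chi(v_j).$$
By (13), the negative contributions satisfy
$$\sum_{j\ne m}\pi_j\big[w_j\psi'(v_j)+B\big]\le\Pi\sum_kw_k\big(\psi(v_k)+\chi(v_k)\big)\le\Pi.$$

Finally, $w_m\ge\Gamma$, $\psi'(p/\tau)\ge\tau^2\psi'(p)$, and $\tau\ge1-\sqrt p$. We conclude that
$$\dot p\ge p^2(1-p)^2\Big[\Gamma-\frac1a+\frac\Gamma a(1-\sqrt p)^2\psi'(p)\Big]. \tag{14}$$
The right side is positive on $(0,1)$, so $p$ increases to $1$.

**Integration.** We have
$$\frac1{p^2\psi'(p)}=\frac\Theta{K-a}\Big(\frac1{p^2}+\frac{K+a}p+Ka\Big).$$
Keeping only the last term in the bracket of (14), the time to reach $p_0\in(1/K,1/2]$ is at most
$$\frac{a\Theta}\Gamma\cdot\frac{K+a}{K-a}\cdot\frac{1+\ln(Kp_0)+ap_0}{(1-p_0)^2(1-\sqrt{p_0})^2}. \tag{15}$$
Taking $p_0=1/2$ completes the second claim.

For the third claim, take $p_0=1/(a\Theta)$. Then (15) is $(1+o(1))a\Theta^2/\Gamma$. When $\Gamma\ge2/a$, inequality (14) also gives $\dot p\ge\Gamma p^2/8$ on $[p_0,1/2]$. The remaining time is therefore at most $8a\Theta/\Gamma$. The first claim supplies the matching lower bound. ∎

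## 5. Evaluation

We evaluate the formulas at parameter values used in [1]. We have not run training experiments.

**Gain.** The table reports $\Delta$ to three decimal places, with RAL chosen as in (12).

| Setting | AMSE | Upper bound, additive losses | RAL | Upper bound, all of $\mathcal L_{K,a}$ |
|---|---|---|---|---|
| CIFAR-100 ($K=100$, $a=20$) | 0.025 | 0.105 | **0.217** | 0.250 |
| WebVision ($K=50$, $a=30$) | 0.016 | 0.069 | **0.171** | 0.200 |

In both settings, RAL has more than twice the gain of any additive loss in the class.

**Initial Gradient.** At $u$, AMSE has the same logit gradient as MAE. The gradient of LAL is larger by the factor $1+\psi'(v)/a$, where $v=1/(K-\sqrt K)$. For $a=20$, this factor is about $2$ at $K=100$, about $7$ at $K=1000$, and about $41$ at $K=10^4$. The advantage is thus modest at the scale of CIFAR-100 and grows with the number of classes.

## 6. Conclusion

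We determined two limits of convex, relabeling-invariant, unit-range losses with the noise tolerance of AMSE. With enough classes, the gain over MAE can rise from order $1/a$ to order $1/\sqrt a$, and no further. For margins $\Gamma\ge2/a$ and $K/a\to\infty$, the fitting time on free logits can fall from $\Omega(K/\Gamma)$ to $(1+o(1))\,a\ln^2(K/a)/\Gamma$, and no further. Additive losses achieve neither improvement.

The two limits are attained by different losses, and RAL is not smooth. Our convergence guarantee concerns free logits. Whether LAL keeps its advantage when inputs share the parameters of a deep network remains open.

## References

[1] J. Wang, X. Liu, X. Zhou, G. Hu, D. Zhai, J. Jiang, and X. Ji. Joint asymmetric loss for learning with noisy labels. ICCV, 2025. arXiv:2507.17692.

[2] A. Ghosh, H. Kumar, and P. S. Sastry. Robust loss functions under label noise for deep neural networks. AAAI, 2017.

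[3] Z. Zhang and M. Sabuncu. Generalized cross entropy loss for training deep neural networks with noisy labels. NeurIPS, 2018.

[4] Y. Wang, X. Ma, Z. Chen, Y. Luo, J. Yi, and J. Bailey. Symmetric cross entropy for robust learning with noisy labels. ICCV, 2019.

[5] X. Ma, H. Huang, Y. Wang, S. Romano, S. Erfani, and J. Bailey. Normalized loss functions for deep learning with noisy labels. ICML, 2020.

[6] X. Zhou, X. Liu, J. Jiang, X. Gao, and X. Ji. Asymmetric loss functions for learning with noisy labels. ICML, 2021.

[7] X. Ye et al. Active negative loss functions for learning with noisy labels. NeurIPS, 2023.

[8] Z. Ou and Y. Zhang. A curriculum view of robust loss functions. arXiv:2305.02139, 2023.

[9] P. Hu and J. Ma. Robust losses from univariate base functions for noisy-label learning. arXiv:2607.16768, 2026.

[10] A. Lemire Paquin, B. Chaib-Draa, and P. Giguère. Symmetrization of loss functions for robust training of neural networks in the presence of noisy labels. arXiv:2605.20347, 2026.

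[11] J. Mei, C. Xiao, C. Szepesvári, and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. ICML, 2020.

[12] J. Mei, C. Xiao, B. Dai, L. Li, C. Szepesvári, and D. Schuurmans. Escaping the gravitational pull of softmax. NeurIPS, 2020.

[13] M. Blondel, A. F. T. Martins, and V. Niculae. Learning with Fenchel–Young losses. JMLR, 21(35), 2020.

[14] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
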